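# Approximation by Narrow ResNets Is Decidable Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narrow ResNets with a dominant skip or residual channel miss some continuous targets in the sup-norm, as do non-augmented neural ODEs and narrow monotone MLPs. We ask which targets they miss. For piecewise affine targets on connected polyhedral domains in $\mathbb R^n$, we prove that approximability is algorithmically decidable if and only if $n\le3$. In the plane we characterize all approximable continuous targets: besides the peaks and pits behind the tunnel effect, there is exactly one further obstruction, and it can occur without any critical point. In dimension three, approximability is equivalent to the existence of a finite system of spheres extending the level sets, which we show how to test. For $n\ge4$, the optimal error is uncomputable even for polynomials without critical points on a cube, and approximable targets can require depth beyond every computable bound.

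## 1 Introduction

A network is narrow, or non-augmented, if its hidden states have the dimension $n$ of its input. Many narrow architectures can deform the input space but cannot fold it. For $n\ge2$ they can still be universal in $L^p$ [3, 15], but not in the sup-norm [8, 11, 13].

Kuehn, Kuntz and Wöhrer [14] locate this failure for ResNets with layers
$$h\mapsto \varepsilon h+\delta f(h),\qquad \varepsilon,\delta>0,\qquad \alpha:=\delta/\varepsilon .\tag{1.1}$$
Let $K_f$ and $k_f$ be upper and lower Lipschitz constants of $f$. If $\alpha K_f<1$ or $\alpha k_f>1$, they show that the network has no critical points. Its level sets must then reach the boundary of the domain, which they call the tunnel effect.

This is only a necessary condition on the target, and it does not cover their XOR experiment. We study the underlying question: *which targets can these networks approximate?*

### Approximability Depending on the Input Dimension

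Let $E(\Psi)$ be the infimum of the sup-norm error for a target $\Psi$, over all such networks of all depths. Precise definitions are in Section 2.

**Main Theorem.** *Fix $n\ge1$. There is an algorithm that decides whether $E(\Psi)=0$, for rational piecewise affine targets on connected polyhedral domains in $\mathbb R^n$, if and only if $n\le3$.*

For $n=1$ the approximable targets are the monotone ones. In the other cases we prove more.

- *$n=2$:* A continuous target is approximable if and only if it has no peak, pit or pass (Theorem 3.2).
- *$n=3$:* A piecewise affine target is approximable if and only if finitely many of its level sets extend to disjoint spheres, joined by an arc that avoids the data (Theorem 4.3). This condition is decidable, however knotted the domain is (Corollary 4.6).
- *$n\ge4$:* No algorithm distinguishes approximable targets from targets on which no network beats the zero function (Theorem 5.1). On a cube, $E$ is uncomputable for polynomials without critical points (Theorem 5.2). The required depth has no computable bound (Corollary 5.3).

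Thus, from dimension four on, no collection of computable tests can complete the tunnel effect to an effective criterion.

### Related Work

Most work on narrow networks asks for the least width at which *every* target is approximable [3, 5, 11, 12, 25]. Obstructions for individual targets have been derived from bounded level sets [13, 14] and from linking numbers [23]. Olah [21] pointed out the connection between narrow classifiers and the splitting of links. The relation between networks and diffeomorphisms is taken from [7, 12]. We know of no earlier decision procedure or undecidability result for approximability by these networks.

Our planar obstructions are continuous analogues of those found by Fulek [9] for drawing a plane graph with prescribed vertex levels. Extending a boundary germ without critical points is a related exact problem, studied in [1] for surfaces and in [6] for the three-ball.

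The three-dimensional result is the main technical contribution. It uses normal surface theory [16] and Gabai's Property R [10]. The new steps pass from approximate to exact level surfaces and remove the knotted parts of the complement from the search.

Reducing the word problem to embedding questions, and deducing geometric lower bounds, are established methods; see [19, 20].

### Structure of the Paper

Section 2 defines the networks and their optimal error. Sections 3, 4 and 5 treat the cases $n=2$, $n=3$ and $n\ge4$. Section 6 computes examples, including the Circle and XOR functions of [14].

## 2 The Optimal Error of Narrow Networks

We first fix the class of networks, and then express its optimal error geometrically. Throughout, PL means piecewise linear, and $H_1$ is the first coordinate of a map $H$.

**Definition 2.1 (Restricted Narrow Network).** A *restricted narrow network* is a map $\Phi=\tilde\lambda\circ T_L\circ\dots\circ T_1$. Here $\tilde\lambda$ is an affine functional followed by a continuous monotone function, and each $T_l:\mathbb R^n\to\mathbb R^n$ is one of the following:

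- a layer (1.1) with $\alpha K_f<1$;
- a layer (1.1) with $f\in C^1$ and $\alpha k_f>1$;
- the flow map of a neural ODE with a globally Lipschitz $C^1$ vector field;
- an affine map, or a continuous monotone activation applied componentwise.

**Definition 2.2 (Domains, Instances and Optimal Error).** A *domain* is a compact connected polyhedron $\mathcal K\subset\mathbb R^n$ that is a PL $n$-manifold with boundary. For $\Psi\in C^0(\mathcal K,\mathbb R)$, put
$$E(\Psi):=\inf_\Phi\|\Psi-\Phi\|_{\infty,\mathcal K},$$
where $\Phi$ ranges over all restricted narrow networks. We call $\Psi$ *approximable* if $E(\Psi)=0$. An *instance* is a triangulated domain with rational vertices, together with a target that is affine on each simplex and rational at the vertices.

**Proposition 2.3 (Independence of the Architecture).** *Let $n\ge2$. Then $E(\Psi)=\inf_H\|\Psi-H_1\|_{\infty,\mathcal K}$, where $H$ ranges over any one of the following classes:*

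- *(a) diffeomorphisms of $\mathbb R^n$;*
- *(b) PL homeomorphisms of $\mathbb R^n$;*
- *(c) compositions of one-neuron layers $h\mapsto h+\delta\,\tilde w\tanh(w\cdot h+b)$ with $|\tilde w|,|w|,|b|\le\omega$, for any fixed $\delta,\omega>0$ with $\delta\omega^2<1$.*

This follows from known results and is proved in Appendix A. By (c), all our statements about $E$ already apply to skip-dominant ResNets with one neuron per layer and bounded weights.

## 3 Case $n=2$: Peaks, Pits and Passes

We define three obstructions and prove that there are no others. Paths and loops lie in $\mathcal K$. Winding numbers and intersection numbers $\gamma\cdot\eta$ are computed in $\mathbb R^2$, modulo two. The number $\gamma\cdot\eta$ is defined, and invariant under homotopy, as long as the ends of each path stay off the other path.

**Definition 3.1 (Planar Obstructions).**

- A *peak* of $\Psi$ is a point $x\in\mathcal K$ and a loop $\eta$ with odd winding number around $x$, such that $\Psi(x)-\max_\eta\Psi>0$.
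- A *pit* of $\Psi$ is a peak of $-\Psi$.
- A *pass* is a pair of paths with $\gamma\cdot\eta=1$ and
$$\min\Big\{\min_{\partial\gamma}\Psi-\max_\eta\Psi,\ \ \min_\gamma\Psi-\max_{\partial\eta}\Psi\Big\}>0 .$$

In each case the positive quantity is the *height* of the obstruction.

Allowing $\gamma$ and $\eta$ to be mod 2 chains does not change whether an obstruction exists. Indeed, decompose the chains into paths and loops. Two loops intersect evenly, and a loop that meets a path oddly winds oddly around one of its ends.

**Theorem 3.2 (Approximable Targets in the Plane).** *Let $\mathcal K\subset\mathbb R^2$ be a domain and $\Psi$ continuous. Then $E(\Psi)$ is at least half the height of every peak, pit and pass. If there are none, then $E(\Psi)=0$.*

*Proof.* Suppose that $\|\Psi-H_1\|_\infty$ is less than half the height of an obstruction. Its image under $H$ is then an obstruction for the function $x_1$. A peak or pit is impossible, because a loop in a half-plane does not wind around a point outside it. For a pass, extend the ends of $\gamma$ horizontally to the right and those of $\eta$ to the left, and close both paths far away. This adds no intersections and gives two loops that intersect oddly, a contradiction.

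Now assume that $\Psi$ has no obstruction. Fix $\mu>0$ and put $t_i=3i\mu$ for $i\in\mathbb Z$.

*Step 1: Discretization.* For each $i$, choose a properly embedded polygonal 1-manifold $\Sigma_i\subset\{|\Psi-t_i|<\mu\}$ that divides $\mathcal K$ into a lower part containing $\{\Psi\le t_i-\mu\}$ and an upper part containing $\{\Psi\ge t_i+\mu\}$. Choose it with the fewest components.

If $\Sigma_i\neq\varnothing$, every component of the lower part contains a point with $\Psi\le t_i-\mu$. Otherwise we could reassign that component and delete its frontier. The symmetric statement holds for the upper part. Give the points between $\Sigma_i$ and $\Sigma_{i+1}$ the label $u=i$.

We claim that $u$ has no obstruction, where paths are taken transverse to the $\Sigma_i$. Suppose that $(\gamma,\eta)$ is a pass of $u$, and let $i=\min_\gamma u$ and $j=\max_\eta u$. The paths meet, so $i\le j$. Extend the ends of $\eta$ inside $\{u<i\}$ to points with $\Psi\le t_i-\mu$. Extend those of $\gamma$ inside $\{u>j\}$ to points with $\Psi\ge t_{j+1}+\mu$. No intersections are added. Since $\Psi>t_i-\mu$ on $\gamma$ and $\Psi<t_{j+1}+\mu$ on $\eta$, we obtain a pass of $\Psi$. Peaks and pits are treated by moving their point in the same way.

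*Step 2: A zigzag on the boundary.* Along each boundary circle, the labels form a closed walk in $\mathbb Z$. Suppose that one walk has more than two monotone runs. A shortest run and its two neighbours provide successive boundary points $p_0,p_1,p_2,p_3$ with labels $a,b,a,b$, where $a<b$ and $u$ is monotone between successive points.

Call $p_0,p_2$ *joined* if some chain $\eta'$ in $\{u<b\}$ has boundary $p_0+p_2$ plus points of label less than $a$. Call $p_1,p_3$ *joined* if some chain $\gamma'$ in $\{u>a\}$ has boundary $p_1+p_3$ plus points of label greater than $b$.

Suppose that both pairs are joined. The pair $(\gamma',\eta')$ satisfies the inequalities of a pass, so $\gamma'\cdot\eta'=0$. Take arcs $\eta_0$ from $p_0$ to $p_2$ and $\gamma_0$ from $p_1$ to $p_3$ that run just outside $\mathcal K$ and cross once. Then
$$(\gamma'+\gamma_0)\cdot(\eta'+\eta_0)=1.$$
Push both arcs onto the boundary, where their labels lie in $[a,b]$. The result is a pass of chains, a contradiction. By symmetry we may therefore assume that $p_0,p_2$ are not joined.

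*Step 3: Removing the zigzag.* Attach a thin half-disc $\Delta$ to $\mathcal K$, with the boundary arc $p_0p_1p_2$ as its diameter. Extend the $\Sigma_i$ by nested semicircles. The free boundary $e$ of $\Delta$ has label $a$, and the innermost piece has label $b$.

We show that $\mathcal K\cup\Delta$ has no obstruction. Suppose it has one. Projecting $\Delta$ towards its diameter does not decrease labels, so the high part of the obstruction can be moved into $\mathcal K$. Low endpoints, and the point of a pit, can be moved into $\mathcal K$ along semicircles. This excludes pits.

For a peak or pass, let $c$ be the label of the peak point or the least label on $\partial\gamma$, so that $\eta\subset\{u<c\}$. If $c>b$, we push $\eta$ across $\Delta$ and obtain an obstruction in $\mathcal K$. If $c\le b$, we deform $\eta$ within $\{u<c\}$ to a chain $\eta^*+me$, with $\eta^*\subset\mathcal K$ and $m\in\{0,1\}$.

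For $m=0$ we again have an obstruction in $\mathcal K$. For $m=1$ we have $\partial\eta^*=\partial\eta+p_0+p_2$. As $p_0,p_2$ are not joined, $\partial\eta$ contains a point of label at least $a$. So the obstruction is a pass with $\min_\gamma u>a$. Then $\gamma$ misses $e$, and $(\gamma,\eta^*)$ is a pass in $\mathcal K$. Every case is a contradiction.

*Step 4: Straightening.* Step 3 reduces the number of boundary points of the $\Sigma_i$. After finitely many repetitions, every boundary walk has at most two monotone runs. Fill each hole with disjoint chords that join boundary points of the same $\Sigma_i$. We obtain a labelled disc.

No $\Sigma_i$ contains a closed curve. Otherwise, suppose that its inner side has label $i$. A parallel loop in $\{u<i\}$ then surrounds a point of label $i$ outside the holes. The loop can be pushed out of the holes within $\{u<i\}$, which gives a peak. The other case gives a pit.

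Hence every nonempty $\Sigma_i$ is a single arc, and these arcs cut the disc into consecutive strips. By the Schoenflies theorem, some PL homeomorphism $H$ of $\mathbb R^2$ satisfies $t_i\le H_1\le t_{i+1}$ on $\{u=i\}$. Thus $E(\Psi)\le4\mu$. ∎

**Remark 3.3.** For an instance, the criterion is a finite computation. It asks that the linking pairings between $\{\Psi<t\}$ and $\{\Psi>t\}$ vanish, together with the intersection pairings
$$H_1(\{\Psi>s\},\{\Psi>t\};\mathbb Z_2)\times H_1(\{\Psi<t\},\{\Psi<s\};\mathbb Z_2)\to\mathbb Z_2,\qquad s<t,$$
on first homology. Only the positions of $s,t$ among the vertex values matter. This proves the Main Theorem for $n=2$.

## 4 Case $n=3$: Completing Level Sets to Spheres

Section 4.1 records how surfaces in the complement of a domain can be modified. Section 4.2 characterizes approximability by such surfaces, and Section 4.3 shows that their existence is decidable. We work in the PL category and in $S^3=\mathbb R^3\cup\{\infty\}$.

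### 4.1 Spanning Surfaces

Let $\mathcal K\subset S^3$ be a compact connected 3-manifold, and let $X=S^3\setminus\operatorname{int}\mathcal K$ be its exterior. Every closed surface separates $S^3$, so each component of $X$ has connected boundary. By Alexander's theorem, $X$ is irreducible. Let $C\subset\partial X$ be a finite union of disjoint co-oriented simple closed curves.

**Definition 4.1 (Spanning Surface).** A *spanning surface* is a compact, co-oriented, properly embedded surface $F\subset X$ with no closed components and with $\partial F=C$ as co-oriented curves.

- Its *partition* groups the curves of $C$ according to the components of $F$.
- It is *planar* if all components have genus zero. A partition is *planar* if it comes from a planar spanning surface.
- Its *regions* are the components of $X$ cut along $F$. Its *dual graph* has a vertex for each region and a directed edge for each component of $F$.

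If two edges have the same head or the same tail, we can join the corresponding components by a tube. This preserves planarity and unites two blocks of the partition. We call this a *merge*.

**Lemma 4.2 (Partitions Determine Dual Graphs).**

- *(a) The dual graph depends only on the partition and is computable from it. If one partition refines another, the inclusion of blocks induces a map of dual graphs.*
- *(b) If $F$ becomes planar after isotopies, compressions and deletions of closed components, then the partition of $F$ is planar.*

*Proof.* The union of $\mathcal K$ and a regular neighbourhood of $F$ is connected, so every region has connected boundary. Regions therefore correspond to classes of components of $\partial X\setminus C$. The equivalence relation is generated by lying on the same side, positive or negative, of curves in one block. This proves (a).

Each operation in (b) either preserves the partition or reverses a merge. By (a), that merge can be performed on every surface with the finer partition, in particular on a planar one. Backward induction proves (b). ∎

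### 4.2 Characterization of Approximability

Let $(\mathcal K,\Psi)$ be an instance with distinct vertex values $v_0<\dots<v_M$. Constants are approximable, so assume $M\ge1$. Over each gap $(v_{i-1},v_i)$, the map $\Psi$ is a trivial bundle whose fibres $\Sigma_t=\Psi^{-1}(t)$ are nonempty properly embedded surfaces.

Choose $t_i$ in the $i$-th gap and put $C=\bigcup_i\partial\Sigma_{t_i}$, co-oriented by increasing $\Psi$. Different choices of the $t_i$ are related by an ambient isotopy preserving $\mathcal K$.

**Theorem 4.3 (Approximable Targets in Three Dimensions).** *We have $E(\Psi)=0$ if and only if there is a planar spanning surface $F$ such that:*

- *(i) $F\cup\bigcup_i\Sigma_{t_i}$ is a union of disjoint spheres $S_1,\dots,S_M$ with $S_i\cap\mathcal K=\Sigma_{t_i}$;*
- *(ii) in the component of $X$ containing $\infty$, the dual graph has a directed path of length $M$ whose $i$-th edge lies in $S_i$.*

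*Proof of sufficiency.* By (ii), an arc in $\operatorname{int}X$ crosses $S_1,\dots,S_M$ in order, once each. After a homeomorphism supported in $X$, it ends at $\infty$. The complement of an open regular neighbourhood of the arc is a ball $D\subset\mathbb R^3$ containing $\mathcal K$. The discs $P_i=S_i\cap D$ cut $D$ into consecutive pieces.

Fix a small $\mu>0$. Thicken the discs and stretch them along the bundle structure of $\Psi$. This gives disjoint products $P_i\times[v_{i-1}+\mu,v_i-\mu]$ that meet $\mathcal K$ exactly in $\Psi^{-1}[v_{i-1}+\mu,v_i-\mu]$, where the second coordinate equals $\Psi$.

By Alexander's theorem, the remaining $M+1$ pieces of $D$ are balls. Identify the $i$-th of them with a slab over $[v_i-\mu,v_i+\mu]$. We obtain a homeomorphism of $D$ onto a box, which extends to $\mathbb R^3$. Its first coordinate is within $2\mu$ of $\Psi$.

*Proof of necessity.* Extend the triangulation of $\partial\mathcal K$ over $X$, using $T$ tetrahedra. Select $6T+2$ levels in each gap. Choose $\mu>0$ so that all selected levels and vertex values are more than $10\mu$ apart. By Proposition 2.3, some PL homeomorphism $H$ satisfies $|H_1-\Psi|<\mu$ on $\mathcal K$.

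For large $R$, the function $g=\|H+Re_1\|_\infty-R$ equals $H_1$ on $\mathcal K$, and its level sets above $-R$ are nested spheres. The ray $\varrho=H^{-1}((-\infty,-R]e_1)$ misses $\mathcal K$ and crosses each of them once.

*Step 1: Connected extensions of the level sets.* Extend $\Psi$ to a PL function $\tilde\Psi$ with $|\tilde\Psi-g|<\mu$, equal to $g$ outside a small neighbourhood of $\mathcal K$. After moving the selected levels slightly, each $S_t=\tilde\Psi^{-1}(t)$ is a closed surface. It lies in the shell $\{|g-t|<\mu\}$ and satisfies $S_t\cap\mathcal K=\Sigma_t$.

If $S_t$ is disconnected, join two components by a path in that shell. The part of the path in $\mathcal K$ lies in
$$\Psi^{-1}(t-2\mu,t+2\mu)\cong\Sigma_t\times(-2\mu,2\mu).$$
This product lies in $\{|g-t|<3\mu\}$ and retracts onto the union of $\Sigma_t$ and its vertical boundary. So we may take the path in $X\cup\Sigma_t$. It then contains an arc in $X$ between distinct components, whose interior misses $S_t$. Attach a tube along this arc, avoiding $\varrho$.

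Repeating this, we make each $S_t$ connected and contained in $\{|g-t|<3\mu\}$. The surfaces $F_t=S_t\cap X$ have no closed components. Distinct surfaces $S_t$ are separated by level spheres of $g$, so
$$\text{loops on distinct surfaces }S_t\text{ have linking number zero.}\tag{4.1}$$

*Step 2: Every curve $c\subset\partial\Sigma_t$ separates $S_t$.* Otherwise some loop $\ell\subset S_t$ crosses $c$ once. It then crosses the annulus $c\times[t-5\mu,t+5\mu]\subset\partial\mathcal K$ once. So its linking numbers with the two ends of the annulus differ by one. But each end is separated from $\ell$ by a level sphere of $g$, a contradiction.

Thus the components of $\Sigma_t$ and $F_t$ are glued along their boundary curves according to a tree. The surfaces may still have positive genus.

*Step 3: Removing the genus.* Apply Haken's normalization procedure [16, Chapter 3] to $\bigcup_tF_t$. Since $\Psi$ is affine on simplices, the boundary curves are already normal, and each $F_t$ meets each boundary edge at most once. No boundary compression is therefore needed. The procedure consists of isotopies fixing the boundary, compressions, and deletions of closed components, all of which we discard.

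Call the resulting surfaces $F'_t$, and put $S'_t=F'_t\cup\Sigma_t$. Property (4.1) persists, because after a compression every loop can be moved off the new discs within its surface.

In each tetrahedron, all but six complementary pieces lie between parallel normal discs. Hence all but $6T$ regions are interval bundles made of such pieces. Each $S'_t$ separates $\{\Psi<t\}$ from $\{\Psi>t\}$, as $\mathcal K$ is connected. A region therefore meets $\Psi^{-1}(t,t')$ for at most one pair $t<t'$ of consecutive selected levels.

Each gap contains $6T+1$ such pairs. For one of them, all regions meeting $\Psi^{-1}(t,t')$ are interval bundles. They are products, since their boundary fibres join level $t$ to level $t'$. Together with $\Psi^{-1}[t,t']$, they form a product between $S'_t$ and $S'_{t'}$.

Suppose that $S'_t$ has a component of positive genus. Choose loops $a,b$ on it that cross once, with parallel copies $a^+,b^+\subset S'_{t'}$. Then
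$$\operatorname{lk}(a,b^+)-\operatorname{lk}(b,a^+)=\pm1,$$
contradicting (4.1). So $S'_t$ is a union of spheres, and both $F'_t$ and $\Sigma_t$ are planar.

*Step 4: Reconnecting.* Keep one such level in each gap and call it $t_i$. By Lemma 4.2(b), the partition of $\bigcup_iF_{t_i}$ is realized by a planar spanning surface $F$. By Step 2, at each level its components are glued to the planar components of $\Sigma_{t_i}$ according to a tree. The result is a sphere, which proves (i).

The ray $\varrho$ gives the path in (ii) for $\bigcup_iF_{t_i}$. By Lemma 4.2(a), $F$ has the same dual graph. ∎

### 4.3 Deciding the Criterion

We use the following finiteness theorem of Haken, in the form given by Matveev. For a graph $\Gamma\subset\partial Y$, a set is *clean* if it misses $\Gamma$.

**Theorem 4.4 (Finiteness of Surfaces [16, Theorem 6.3.17]).** *Let $Y$ be a compact orientable irreducible 3-manifold. Suppose that every clean proper disc, clean incompressible annulus and incompressible torus is parallel to a clean part of $\partial Y$. Given $k$, consider the connected two-sided incompressible surfaces $F$ that have no essential clean boundary compression and satisfy $-\chi(F)+|F\cap\Gamma|\le k$. One can construct a finite list containing all of them, up to homeomorphisms of $Y$ whose boundary restriction is isotopic to the identity preserving $\Gamma$.*

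The exterior $X$ can contain essential tori, so the theorem does not apply to it directly. The next proof shows that the parts they bound can be avoided.

**Proposition 4.5 (Planar Partitions Are Computable).** *For $X$ and $C$ as in Section 4.1, the set of planar partitions is computable.*

*Proof.* We use induction on the number of curves in $C$. The empty case is trivial.

*Step 1: Removing knot exteriors.* Every incompressible torus in $\operatorname{int}X$ bounds a submanifold $W\subset X$, namely the side not containing $\mathcal K$. By Alexander's theorem, $W$ is the exterior of a nontrivial knot.

Construct a maximal family of disjoint, pairwise non-parallel incompressible tori, including boundary-parallel ones [16, Sections 6.3–6.4]. Let $W_1,\dots,W_r$ be the outermost knot exteriors they bound, and put $Y=X\setminus\bigcup_j\operatorname{int}W_j$. Then $Y$ is irreducible, and every incompressible torus in $Y$ is parallel to some $\partial W_j$.

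Let $A\subset Y$ be an incompressible annulus with boundary on $\bigcup_j\partial W_j$. A regular neighbourhood of $A$ and the $W_j$ that it meets is bounded by tori. The torus facing $\mathcal K$ is incompressible, since otherwise some $W_j$ would lie in a solid torus or a ball in $X$. It is therefore parallel to a $\partial W_j$. So $A$ lies in a collar of that boundary component and is boundary-parallel.

*Step 2: Every planar partition is realized in $Y$.* Let $F$ be planar and transverse to $\partial W$, where $W=W_j$. Every component of $F\cap W$ separates $W$. Indeed, the essential boundary curves of a non-separating component would be longitudes. Capping off its boundary would give a non-separating sphere in the zero-surgery on a nontrivial knot, and Gabai [10] proved that this manifold is irreducible.

The dual graph of $F\cap W$ in $W$ is thus a tree $\mathcal T$. We rebuild this surface in a collar of $\partial W$.

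First cap the inessential curves of $F\cap\partial W$ by disjoint discs. The essential curves are parallel. A loop on $\partial W$ that crosses each of them once, and no other curve, defines a closed walk in $\mathcal T$. This walk cancels completely by successive backtracks. Join the cancelling pairs of curves by nested annuli, lying deeper than the discs.

The resulting planar surface has the same co-oriented boundary as $F\cap W$, and a finer partition. By Lemma 4.2(a), applied to $W$, its dual graph maps to $\mathcal T$. Whenever two edges at one vertex have the same image, merge them. The tubes can be kept in the collar, since the deeper copy of $W$ has connected boundary and misses the surface.

When no such pair remains, we have a locally injective map from a connected graph to a tree. Such a map is injective, so the new surface has the same partition as $F\cap W$. Both are planar. Replacing one by the other therefore preserves the genus and partition of $F$. Finally, push the surface out of the collar, and repeat for every $j$.

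*Step 3: The finite search.* Let $\Gamma$ be the 1-skeleton of a triangulation of $\partial X$ in which each triangle meets $C$ in at most one normal arc. By Step 1, Theorem 4.4 applies to each component of $(Y,\Gamma)$.

For a surface with boundary in $C$, a clean boundary compression has both ends on the same arc in one triangle. It slides to an ordinary compression. Also, the Euler characteristic of a connected planar surface is determined by its number of boundary curves. We can therefore list, up to homeomorphisms fixing $\partial Y$, all connected incompressible planar surfaces in $Y$ that span a nonempty subset of the curves of $C$. We discard list members that are not planar or have the wrong co-oriented boundary. The homeomorphisms extend over $X$ by the identity.

For each listed surface $F_1$, cut $X$ along $F_1$. The result is again the exterior of a connected manifold. By induction, compute the planar partitions of $C\setminus\partial F_1$ in it, and add the block $\partial F_1$ to each. Close the resulting set of partitions under merges, using Lemma 4.2(a).

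All partitions obtained are planar. Conversely, realize a planar partition in $Y$ by Step 2, and compress the surface until it is incompressible in $Y$. One component is equivalent to a listed surface, so the compressed partition is found. The original partition arises from it by merges. ∎

**Corollary 4.6 (Decidability in Three Dimensions).** *It is decidable whether an instance in $\mathbb R^3$ is approximable.*

*Proof.* For a planar spanning surface, conditions (i) and (ii) of Theorem 4.3 can be checked from its partition and the surfaces $\Sigma_{t_i}$. Check them for every partition given by Proposition 4.5. ∎

## 5 Case $n\ge4$: No Effective Criterion

Section 5.1 encodes the word problem in a target. Section 5.2 transfers the construction to polynomials on a cube, and Section 5.3 draws the consequence for depth.

### 5.1 Undecidability

Fix a finitely presented group $G$ with unsolvable word problem, which exists by the Novikov–Boone theorem [2].

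**Theorem 5.1 (Approximability Is Undecidable).** *Let $n\ge4$. From a word $w$ in the generators of $G$, one can compute an instance $(\mathcal K_w,\Psi_w)$ with $|\Psi_w|\le1$ and*
$$E(\Psi_w)=\begin{cases}0,&w=1\text{ in }G,\\ 1,&w\ne1\text{ in }G.\end{cases}$$

*Proof.* Map a triangulated presentation complex of $G$ in general position into the interior of the box $[1,3]\times[-1,1]^{n-1}$. As $n\ge4$, only finitely many pairs of points are identified. The fundamental group of the image $Z$ is thus the free product of $G$ and a free group.

Join $Z$ to the face $x_1=3$ by an arc, and remove an open regular neighbourhood of their union from the box. Since $Z$ has codimension at least two, the remainder $B$ is a domain. By van Kampen's theorem, $U=\mathbb R^n\setminus B$ satisfies $\pi_1(U)\cong\pi_1(Z)\supset G$.

Attach the rod $\Delta=[-1,1]\times[-\frac12,\frac12]^{n-1}$ to $B$. This does not change the fundamental group of the complement. Choose a polygonal arc with both ends on the face $x_1=-1$ of $\Delta$ and otherwise disjoint from $B\cup\Delta$. Choose it so that closing it within that face gives a loop $\ell_w$ representing $w$. Let $A_w$ be a thin 1-handle along the arc, and define
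$$\mathcal K_w=A_w\cup\Delta\cup B,\qquad \Psi_w=\begin{cases}-1&\text{on }A_w,\\ x_1&\text{on }\Delta,\\ 1&\text{on }B.\end{cases}$$
All choices can be made effectively, with rational vertices inside a fixed cube.

Suppose that $E(\Psi_w)<1$. Then some homeomorphism $H$ has $H_1<0$ on $\ell_w$ and $H_1>0$ on $B$. The loop lies in the contractible set $\{H_1<0\}\subset U$, so $w=1$. Since the zero function has error one, $w\ne1$ implies $E(\Psi_w)=1$.

Suppose that $w=1$. In the exterior of $B\cup\Delta$, the arc is then homotopic, with fixed ends, to an arc in $\{x_1\le-1\}$. In dimension at least four, general position and isotopy extension make homotopic arcs ambient isotopic [24]. We can also shrink the handle towards its core and feet.

For each $\mu>0$, we obtain a PL homeomorphism $H$ that fixes $B\cup\Delta$ and moves $A_w$ into $\{x_1<-1+\mu\}$. Truncating $H_1$ to $[-1,1]$ gives error at most $\mu$. Truncation is a monotone output map, so $E(\Psi_w)=0$. ∎

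This completes the proof of the Main Theorem. The same argument, applied to the two classes $A_w$ and $B$, shows that perfect binary classification is undecidable for $n\ge4$.

### 5.2 Polynomials Without Critical Points

**Theorem 5.2 (The Optimal Error Is Uncomputable on a Cube).** *Let $n\ge4$ and $Q=[-1,1]^n$. From $w$ one can compute a rational polynomial $p_w$ without critical points on $Q$ such that, on $Q$,*
$$E(p_w)\le0.51\ \text{ if }w=1,\qquad E(p_w)\ge0.99\ \text{ if }w\ne1 .$$

*Proof.* Let $A=\{\Psi_w\le-\frac12\}$, and let $\ell\subset\operatorname{int}A$ be a polygonal loop representing $w$. Shrink $B$ slightly into its interior, and let $B_0$ be the $(n-2)$-skeleton of this copy. Up to homotopy, $\mathbb R^n\setminus B_0$ is $U$ with a graph attached, so $G$ injects into its fundamental group.

Construct a rational PL function $\Theta$ on $\mathbb R^n$ that equals $-1$ on $\ell$ and $1$ on $B_0$. Let it take values in $[-1,0]$ on $A$, take values in $[0,1]$ on $B$, and vanish elsewhere. Consider its optimal error on any compact set containing $\ell\cup B_0$.

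If $w\ne1$, the error is one, as in Theorem 5.1. If $w=1$, some $H_1$ is negative on $A$ and positive on $B$. A monotone output map with range $[-\frac12,\frac12]$ makes it equal to $-\frac12$ on $A$ and $\frac12$ on $B$. The error is then at most $\frac12$.

We now seek a rational polynomial map $\psi:Q\to\mathbb R^n$ and a rational polynomial $p$ such that
$$\psi\text{ is a smooth embedding},\quad \ell\cup B_0\subset\psi(Q),\quad \nabla p\ne0\text{ on }Q,\quad \|p-\Theta\circ\psi\|_{\infty,Q}<0.01. \tag{5.1}$$
Such a pair exists. On a large cube, approximate $\Theta$ by a Morse function $m$ with finitely many critical points, none on $\ell\cup B_0$. This set has codimension at least two, so its complement is connected. A diffeomorphism supported in the large cube, and fixing a neighbourhood of $\ell\cup B_0$, moves the critical points outside a slightly smaller cube. Its inverse, after rescaling, gives a smooth pair $(\psi,m\circ\psi)$ satisfying (5.1). Polynomial approximation in $C^1$ gives a rational pair.

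The conditions (5.1) are decidable by Tarski's theorem, so exhaustive search finds a pair. The embedding $\psi$ extends to a diffeomorphism of $\mathbb R^n$ [22]. By Proposition 2.3, the optimal error of $\Theta\circ\psi$ on $Q$ equals that of $\Theta$ on $\psi(Q)$. Take $p_w=p$. ∎

### 5.3 Consequences for the Depth

**Corollary 5.3 (Computable Depth Bounds).** *Fix $n\ge2$ and $\kappa\in(0,1)$. Consider ResNets with identity input map and layers (1.1) satisfying $\alpha K_f\le\kappa$.*

- *For $n\le3$, the depth needed to reach a given accuracy on approximable instances is bounded by a computable function of the accuracy and the instance size.*
- *For $n\ge4$, no such bound exists, even for reaching error below one on the approximable instances of Theorem 5.1. This holds regardless of the number of neurons per layer.*

*Proof.* For $n\le3$, decide which of the finitely many instances of a given size are approximable. For each of them, search through the networks of Proposition 2.3(c), with rational weights and sufficiently small $\omega$, until the accuracy is certified.

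For $n\ge4$, let $\Phi=\tilde\lambda\circ H$ have depth $L$ and error below one on $\Psi_w$. Then
$$\operatorname{Lip}(H)\operatorname{Lip}(H^{-1})\le\Lambda:=\Big(\frac{1+\kappa}{1-\kappa}\Big)^L .$$
The set $\{\tilde\lambda<0\}$ is convex. Hence
$$(s,\theta)\mapsto H^{-1}\big((1-s)H(\ell_w(\theta))+sH(\ell_w(0))\big),\qquad s,\theta\in[0,1],$$
is a null-homotopy of $\ell_w$ in $U$ with Lipschitz constant at most $2\Lambda\operatorname{Lip}(\ell_w)$.

After projection onto a fixed large cube, the homotopy lies in a fixed finite polyhedron with fundamental group $\pi_1(U)$. By simplicial approximation, a computable bound on $L$ would give a computable bound on the number of triangles in a simplicial null-homotopy. A finite search would then solve the word problem of $G$. ∎

**Remark 5.4.** The restriction on the channel ratio is essential. Extend a Lipschitz target to $\mathbb R^n$, and put $f(h)=\alpha^{-1}(\mu\Psi(h)-h_1)e_1$. Then $\alpha K_f\le1+\mu\operatorname{Lip}(\Psi)$, and the first coordinate of (1.1) is $\varepsilon\mu\Psi$. With general residual functions and any $\kappa>1$, one layer therefore represents every instance.

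## 6 Examples

### 6.1 The Circle and XOR Functions

Up to additive constants, the test functions of [14] are $\Psi_{\rm circ}=x_1^2+x_2^2$ and $\Psi_{\rm xor}=x_2^2-x_1^2$. On $[-1,1]^2$ we have
$$E(\Psi_{\rm circ})=E(\Psi_{\rm xor})=\tfrac12 .$$
The origin and the boundary form a pit of height one for $\Psi_{\rm circ}$. The coordinate axes form a pass of height one for $\Psi_{\rm xor}$. This gives the lower bounds.

For the upper bounds, take $\max(\Psi_{\rm circ},1)-\frac12$ and $\min(\Psi_{\rm xor},0)+\frac12$, which are at distance $\frac12$ from the targets. Every component of their closed sub- and superlevel sets reaches the boundary, so they have no peaks or pits. The first has convex sublevel sets, and the second has star-shaped superlevel sets. One path of a pass could therefore be closed to give a peak or pit. Both functions are approximable by Theorem 3.2.

### 6.2 A Pass Without a Critical Point

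The function $\Psi=e^{x_2}\cos x_1$ has no critical points. On $[0,3\pi]\times[0,1]$, consider the polygonal paths
$$\gamma:(0,1),(0,0),(2\pi,0),(2\pi,1),\qquad \eta:(\pi,1),(\pi,0),(3\pi,0),(3\pi,1).$$
Their ends alternate on the top side, so $\gamma\cdot\eta=1$. They form a pass of height $e-1$, and hence $E(\Psi)\ge(e-1)/2$.

### 6.3 Two Rings and a Rod

Let $\mathcal K\subset\mathbb R^3$ consist of two solid tori joined by a rod. Let $\Psi$ equal $-1$ and $1$ on the tori and increase along the rod. By Theorem 4.3, $\Psi$ is approximable exactly when a meridian of the rod bounds a disc in the exterior. This fails whenever the rings form a non-split link. One such case is the Whitehead link, whose linking number is zero.

## 7 Conclusion

The input dimension determines whether approximability by restricted narrow networks has an effective criterion. In the plane, the tunnel effect needs only one additional obstruction. In dimension three, knotting matters, but a finite search still decides approximability. From dimension four on, no algorithm does, and removing all critical points from the target does not make the optimal error computable.

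Two questions remain open. Our three-dimensional algorithm requires a connected domain and decides only whether $E=0$; we do not know whether the value of $E$ is computable there. We also do not know whether $E=0$ is decidable when the domain is the four-dimensional cube.

## Appendix A: Proof of Proposition 2.3

All limits below are locally uniform, so the proof applies to any compact set $\mathcal K$.

*Networks are limits of class (a).* A layer with $\alpha K_f<1$ becomes a diffeomorphism after mollifying $f$. A layer $T$ with $\alpha k_f>1$ satisfies $|T(x)-T(y)|\ge(\delta k_f-\varepsilon)|x-y|$, so it is a $C^1$ diffeomorphism, as is a flow map. These maps, affine maps and componentwise monotone maps are all limits of smooth diffeomorphisms. The output map is a limit of first coordinates of diffeomorphisms. Composition respects these limits, so $E(\Psi)$ is at least the infimum over (a).

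*Class (c) approximates class (a).* Since $n\ge2$, reflecting the last coordinate lets us assume that $H$ preserves orientation. We use [7, Theorem 1]: if a family of Lipschitz vector fields is closed under negation and has dense span on compact sets, then compositions of its flows approximate every orientation-preserving diffeomorphism.

The fields $\tilde w\tanh(w\cdot h+b)$ with weights bounded by $\omega$ form such a family. Indeed, differentiating in $w$ at zero gives every monomial, because no derivative of $\tanh$ vanishes on an interval. Small Euler steps for these fields are layers of class (c). These are restricted narrow networks, so (a) and (c) both give $E(\Psi)$.

*Classes (a) and (b) have the same closure.* Diffeomorphisms are limits of PL homeomorphisms, by interpolation on fine triangulations. Conversely, on a given compact set and up to a reflection, a PL homeomorphism agrees with a compactly supported one [24]. This is a uniform limit of diffeomorphisms: by [18] for $n\le3$, by [4] for $n=4$, and by [17] for $n\ge5$. The last result applies to homeomorphisms isotopic to a diffeomorphism, and the Alexander trick supplies the isotopy. ∎
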